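\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\conv}{\mathcal{B}_{\CS\to\CS'}}
\DeclareMathOperator{\ind}{Ind}
\DeclareMathOperator{\pd}{Pd}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ratio}{CR}
\DeclareMathOperator{\trace}{tr}

\begin{document}
\title{A Short Proof of the Compression Ratio Theorem for Abstract
Numeration Systems on Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A base conversion between two infinite regular languages matches the strings
that have the same rank in radix order. Sin'ya's compression ratio theorem
describes the asymptotic ratio of their lengths. We give a short,
self-contained proof that rests on two elementary steps: 1) a trace inequality
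bounds the number of paths inside a strongly connected component of an
automaton, and 2) accepting paths are counted by cutting them where they change
component. The same count shows that the ratio converges in the one case where
the original theorem only bounds it.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A string that is known to belong to a given language can be stored as its rank
in that language. Goldberg and Sipser studied this form of compression
\cite{GS}. Lecomte and Rigo used ranking in an infinite regular language to
define an {\it abstract numeration system} (ANS) \cite{LR}. Sin'ya proposed to
compress a string by ranking it in one ANS and unranking it in another, and
determined the resulting compression ratio \cite[Theorem~2]{Sinya}. That proof
depends on Shur's theorem on the growth of regular languages \cite{Shur08},
which it quotes without proof.

Growth estimates are also available from other sources. Szilard, Yu, Zhang, and
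Shallit characterized the regular languages of polynomial growth \cite{SYZS}.
Krieger, Rampersad, and Shallit find the degree of such a language by showing
that the cycles of its automaton are disjoint, and they treat general growth by
the Perron--Frobenius theorem and the Jordan form \cite{KRS}. Cassaigne,
Mauduit, and Nicolas gave an elementary proof of the analogous growth law for
D0L-systems \cite{CMN}. For polynomial growth, Rigo sharpened the order of the
number of strings of length at most $n$ to an asymptotic equivalent
\cite[Theorem~19]{Rigo}. This argument, credited there to Lecomte, adds to
\cite{SYZS} an analysis of the roots of a linear recurrence. Charlier and
Rampersad invert estimates of this kind to study the sets recognizable in an
ANS \cite{CR}.

This paper proves the whole compression ratio theorem from the definitions,
using only basic facts about eigenvalues. The growth estimates that we need are
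known, and our contribution is a shorter path through them. First, a single
trace inequality replaces both the asymptotic theory of matrix powers and the
structure theory of polynomial languages (see Lemma~\ref{lemma:trace},
\S\ref{sec:inside}). Second, in the polynomial case, one exact count replaces
the separate arguments for the upper bound, the lower bound, and the limit (see
Lemma~\ref{lemma:count}, \S\ref{sec:across}). Third, all cases of the theorem
are then read off from two formulas, including convergence in the case that
\cite{Sinya} leaves undecided (see Theorem~\ref{theorem:ratio},
\S\ref{sec:ratio}).

\section{Preliminaries}\label{sec:preliminaries}
This section contains only definitions and their immediate consequences. The
notation follows \cite{Sinya}.

\subsection{Regular languages and automata}
We write $\nat=\{0,1,2,\ldots\}$, and $f\sim g$ means $f/g\to1$. The length of
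a string or a path $x$ is $|x|$.

We regard a deterministic finite automaton (DFA) as a digraph with one edge for
each transition, so loops and parallel edges may occur. Paths may repeat states
and may be empty. By determinism, the accepted strings correspond one-to-one to
the accepting paths. A DFA is {\it trim} if every state lies on an accepting
path. Every nonempty regular language has a trim DFA, whose transition function
may be partial.

The {\it adjacency matrix} $M$ of a finite digraph has as its entry $M_{pq}$
the number of edges from $p$ to $q$. Hence $(M^n)_{pq}$ counts the paths of
length $n$ from $p$ to $q$. A {\it strongly connected component} (SCC) is a
maximal set of mutually reachable vertices, together with the edges between
them. A path that leaves an SCC never returns to it. We call an SCC {\it
cyclic} if it contains a cycle. Any other SCC is a single vertex without edges.

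\subsection{Combinatorial complexity}
For a language $L$, put $C_L^{\leq}(n):=\#\{w\in L\mid |w|\leq n\}$.

\begin{definition}[\cite{Shur10,Sinya}]\label{def:index}
The {\it index} of a finite digraph is the largest modulus of an eigenvalue of
its adjacency matrix.\footnote{This is the Frobenius root, called the maximum
eigenvalue in \cite{Sinya}.} For an infinite regular language $L$, fix a trim
DFA $\CD$, and let $\ind(L)$ be its index. The {\it polynomial index} $\pd(L)$
is $k-1$, where $k$ is the largest number of SCCs of index $\ind(L)$ that one
path of $\CD$ meets.
\end{definition}

Allowing only simple paths, as in \cite{Sinya}, gives the same $k$, because
deleting a closed subpath does not change the set of SCCs met. Allowing only
accepting paths also gives the same $k$, because $\CD$ is trim.

\subsection{Abstract numeration system}
The {\it radix order} over a totally ordered finite alphabet $(A,<)$ compares
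strings by length and breaks ties lexicographically.

\begin{definition}[\cite{LR}]
An ANS is a triple $\CS=(L,A,<)$ in which $L\subseteq A^*$ is infinite and
regular. For $w\in L$, the number of strings of $L$ that precede $w$ in radix
order is written $\val_\CS(w)$. The inverse of the bijection
$\val_\CS:L\to\nat$ is written $\rep_\CS$.
\end{definition}

Since shorter strings come first, every nonempty $w\in L$ satisfies
\begin{equation}\label{eq:rank}
C_L^{\leq}(|w|-1)\leq\val_\CS(w)<C_L^{\leq}(|w|).
\end{equation}

\section{Counting strings using paths}\label{sec:counting}
In this section, we count paths first inside one SCC and then in the whole
automaton.

\subsection{Paths inside a component}\label{sec:inside}
The next lemma uses the standard device of concatenating closed paths. Related
bounds for sets of nonnegative matrices appear in \cite{Bui}.

\begin{lemma}\label{lemma:trace}
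Suppose that a digraph with $s$ vertices, adjacency matrix $M$, and index
$\alpha$ contains a cycle. Then $\alpha\geq1$, and for all vertices $p,q$ in a
common SCC and all $n\in\nat$,
\[
(M^n)_{pq}\leq\alpha^{n+s}.
\]
\end{lemma}

\begin{proof}
Fix a shortest path from $q$ to $p$, and let $d<s$ be its length. Go from $p$
to $q$ by any path of length $n$, return by the fixed path, and do this $j$
times. Different choices give different closed paths of length $j(n+d)$. The
trace is the sum of the eigenvalues, so
\[
\bigl((M^n)_{pq}\bigr)^j\leq\trace M^{j(n+d)}\leq s\,\alpha^{j(n+d)}.
\]
Taking $j$-th roots and letting $j\to\infty$ gives
$(M^n)_{pq}\leq\alpha^{n+d}$. If $p=q$ lies on a cycle of length $n\geq1$, this
yields $1\leq\alpha^n$. Hence $\alpha\geq1$, and we may replace $d$ by $s$.
\qed
\end{proof}

\subsection{Paths across components}\label{sec:across}
We now cut accepting paths at the boundaries of SCCs, as is customary in this
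subject \cite{KRS,Shur10}. Part (a) below is a form of the folklore fact that
the growth rate equals the index \cite{Shur10}. Part (b) is the theorem of
Lecomte and Rigo \cite[Theorem~19]{Rigo}, with the exponent identified as in
\cite{SYZS,KRS,Shur10}.

\begin{lemma}\label{lemma:count}
Let $L$ be an infinite regular language. As $n\to\infty$:
\begin{enumerate}
\item[(a)] $(\log C_L^{\leq}(n))/n\to\log\ind(L)$;
\item[(b)] if $\ind(L)=1$, then $C_L^{\leq}(n)\sim\gamma_L\,n^{\pd(L)+1}$ for
some rational number $\gamma_L>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the trim DFA $\CD$ of $L$ have $s$ states, adjacency matrix $M$, and index
$\alpha$. It contains a cycle because $L$ is infinite, so
Lemma~\ref{lemma:trace} applies.

The {\it route} of a string in $L$ records the last state of its accepting path
and the list of the edges on that path that change SCC. The list has fewer than
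$s$ entries, so the number $R$ of routes is finite. A route determines the SCCs
$K_1,\ldots,K_m$ that are met, where $m\leq s$, as well as the first state
$p_i$ and the last state $q_i$ visited in each $K_i$. Any path from $p_i$ to
$q_i$ stays in $K_i$. The strings $w$ with this route therefore correspond
one-to-one to the tuples $(\pi_1,\ldots,\pi_m)$ in which $\pi_i$ is a path from
$p_i$ to $q_i$, and
\begin{equation}\label{eq:length}
|w|=m-1+|\pi_1|+\cdots+|\pi_m|.
\end{equation}

(a) To specify a string of length at most $n$, choose its route, then the
lengths $|\pi_i|$, whose sum is at most $n$, and then the paths themselves.
Lemma~\ref{lemma:trace} gives
\[
C_L^{\leq}(n)\leq R\,(n+1)^s\,\alpha^{n+s^2}.
\]
Conversely, $M^n$ has an eigenvalue of modulus $\alpha^n$, so one of its row
sums is at least $\alpha^n$ (consider a coordinate of largest modulus in an
eigenvector). Thus $(M^n)_{pq}\geq\alpha^n/s$ for some $p,q$. As $\CD$ is trim,
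one prefix and one suffix, each shorter than $s$, extend all paths from $p$ to
$q$ to accepting paths. Hence
\[
C_L^{\leq}(n+2s)\geq\alpha^n/s.
\]
Taking logarithms in the two bounds proves (a).

(b) Let $\alpha=1$ and $k=\pd(L)+1$. After reordering the states, $M$ is block
triangular with the matrices of the SCCs on the diagonal, so every SCC has
index at most $1$. The cyclic SCCs then have index $1$ by
Lemma~\ref{lemma:trace}, and the others have index $0$. Thus $k\geq1$ is the
largest number of cyclic SCCs on a route.

Fix a route. Lemma~\ref{lemma:trace} now says that {\it each $\pi_i$ is
determined by its length}. The strings with this route therefore correspond to
$T_1\times\cdots\times T_m$, where $T_i\neq\emptyset$ is the set of lengths of
paths from $p_i$ to $q_i$. If $K_i$ is not cyclic, then $T_i=\{0\}$. If it is
cyclic, then $p_i$ lies on a cycle of length at most $s$, so $T_i$ is closed
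under adding $c:=s!$. In this case, $T_i$ is a disjoint union of progressions
$a+c\nat$, one for each residue class modulo $c$ that it meets.

The choice of a route and of one progression for each cyclic $K_i$ partitions
$L$ into finitely many classes. By \eqref{eq:length}, a class whose route has
$e$ cyclic SCCs consists of exactly one string of length
$b+c(x_1+\cdots+x_e)$ for each $(x_1,\ldots,x_e)\in\nat^e$, where $b$ depends
only on the class. For $n\geq b$, its contribution to $C_L^{\leq}(n)$ is
\[
\binom{\lfloor (n-b)/c\rfloor+e}{e}\sim\frac{n^e}{e!\,c^e}.
\]
The largest $e$ that occurs is $k$. If $h\geq1$ classes attain it, summing over
all classes gives (b) with $\gamma_L=h/(k!\,c^k)$. \qed
\end{proof}

In particular, $\ind(L)$ does not depend on the chosen trim DFA. When
$\ind(L)=1$, which is the only case in which we use $\pd(L)$ and $\gamma_L$,
neither do they.

\section{ANSs and compression}\label{sec:compression}
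In this section, we compare the lengths of two strings of equal rank by
expressing both lengths in terms of that rank.

\subsection{Base conversion}
\begin{definition}[\cite{Sinya}]\label{def:ratio}
The {\it base conversion} from an ANS $\CS=(L,A,<)$ to an ANS
$\CS'=(L',A',<')$ is the map $\conv:=\rep_{\CS'}\circ\val_\CS$. Its {\it
compression ratio} is
\[
\ratio(\conv):=\lim_{w\in L,\;|w|\to\infty}\frac{|\conv(w)|}{|w|},
\]
provided that this limit exists in $[0,\infty]$.
\end{definition}

The arithmetic means of a nonnegative sequence inherit its limit, whether
finite or infinite. When $\ratio(\conv)$ exists, it is therefore also the {\it
average} compression ratio of \cite{Sinya}, that is, the limit of the mean
ratio over the first $n$ nonempty strings of $L$.

\subsection{Compression ratio}\label{sec:ratio}
Both indices are at least $1$ by Lemma~\ref{lemma:trace}, so the following
cases are exhaustive.

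\begin{theorem}[The compression ratio theorem]\label{theorem:ratio}
For any two ANSs $\CS=(L,A,<)$ and $\CS'=(L',A',<')$, the limit
$\ratio(\conv)$ exists in $[0,\infty]$ and has the following value.
\begin{enumerate}
\item[(i)] For $\ind(L')>1$, it is $\log\ind(L)/\log\ind(L')$.
\item[(ii)] For $\ind(L)>\ind(L')=1$, it is $\infty$.
\item[(iii)] For $\ind(L)=\ind(L')=1$, with the positive constants of
Lemma~\ref{lemma:count}(b), it is
\[
\begin{cases}
0 & \text{if } \pd(L)<\pd(L'),\\
(\gamma_L/\gamma_{L'})^{1/(\pd(L)+1)} & \text{if } \pd(L)=\pd(L'),\\
\infty & \text{if } \pd(L)>\pd(L').
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w'=\conv(w)$ and $r=\val_\CS(w)=\val_{\CS'}(w')$. As $|w|\to\infty$, both
$r$ and $|w'|$ tend to infinity. By \eqref{eq:rank} and
Lemma~\ref{lemma:count}(a), the numerator and the denominator on the right of
\[
\frac{|w'|}{|w|}=\frac{(\log r)/|w|}{(\log r)/|w'|}
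\]
tend to $\log\ind(L)$ and $\log\ind(L')$, respectively. Both are positive for
$r\geq2$. This proves (i) and (ii).

For (iii), put $k=\pd(L)+1$ and $k'=\pd(L')+1$. By \eqref{eq:rank} and
Lemma~\ref{lemma:count}(b), we have $r\sim\gamma_L|w|^k$ and
$r\sim\gamma_{L'}|w'|^{k'}$. Hence
\[
\frac{|w'|}{|w|}\sim
\frac{\gamma_L^{1/k}}{\gamma_{L'}^{1/k'}}\;r^{1/k'-1/k},
\]
and the sign of the exponent of $r$ gives the three values. \qed
\end{proof}

\begin{remark}
For equal polynomial indices in (iii), \cite[Theorem~2]{Sinya} asserts only
that the ratio stays in a finite interval. The finite limit above implies that
assertion. This limit could also be deduced from \cite[Theorem~19]{Rigo}. Here
it requires no additional argument.
\end{remark}

\begin{example}
Let $L=\{aa\}^*\{b\}^*$ and $L'=\{a\}^*\{b\}^*$. Both have index $1$ and
polynomial index $1$. Counting the solutions in $\nat^2$ of $2x+y\leq n$ and of
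$x+y\leq n$ gives $\gamma_L=1/4$ and $\gamma_{L'}=1/2$. The compression ratio
is therefore $1/\sqrt2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We proved the compression ratio theorem without quoting any growth theorem for
languages or matrices. The inequality of Lemma~\ref{lemma:trace} served two
purposes in \S\ref{sec:counting}. For an arbitrary index, it bounded the
exponential growth rate. For index $1$, it showed that a path inside an SCC is
determined by its endpoints and its length, which reduced the counting function
to a finite sum of binomial coefficients. Theorem~\ref{theorem:ratio} followed
by comparing the input and output lengths with their common rank.

\begin{thebibliography}{11}
\bibitem{GS}
Goldberg, A.V., Sipser, M.: Compression and ranking. SIAM J. Comput.
\textbf{20}(3) (1991) 524--536

\bibitem{LR}
Lecomte, P.B.A., Rigo, M.: Numeration systems on a regular language. Theory
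Comput. Syst. \textbf{34}(1) (2001) 27--44

\bibitem{Sinya}
Sin'ya, R.: Text compression using abstract numeration system on a regular
language. arXiv:1308.0267 (2013)

\bibitem{Shur08}
Shur, A.M.: Combinatorial complexity of regular languages. In: Proceedings of
CSR 2008, Springer (2008) 289--301

\bibitem{SYZS}
Szilard, A., Yu, S., Zhang, K., Shallit, J.: Characterizing regular languages
with polynomial densities. In: Proceedings of MFCS 1992. LNCS 629, Springer
(1992) 494--503

\bibitem{KRS}
Krieger, D., Rampersad, N., Shallit, J.: Finding the growth rate of a regular
language in polynomial time. arXiv:0711.4990 (2007)

\bibitem{CMN}
Cassaigne, J., Mauduit, C., Nicolas, F.: Asymptotic behavior of growth
functions of D0L-systems. arXiv:0804.1327 (2008)

\bibitem{Rigo}
Rigo, M.: Numeration systems on a regular language: arithmetic operations,
recognizability and formal power series. arXiv:cs/9911002 (1999)

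\bibitem{CR}
Charlier, \'E., Rampersad, N.: The growth function of $S$-recognizable sets.
arXiv:1101.0036 (2011)

\bibitem{Shur10}
Shur, A.M.: Combinatorial characterization of formal languages.
arXiv:1010.5456 (2010)

\bibitem{Bui}
Bui, V.: On the joint spectral radius of nonnegative matrices.
arXiv:2104.13073 (2021)
\end{thebibliography}
\end{document}
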